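# Dirichlet mixtures for multivariate extremes: posterior consistency and large deviations without the Kullback-Leibler condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dirichlet mixture model for the angular measure of multivariate extremes is known to be weakly consistent when the angles are drawn independently from a density in the Kullback-Leibler closure of the model. Here, no sampling distribution is assumed. For a class of priors containing the untruncated prior of Sabourin and Naveau, a large deviation principle is established for the posterior, along deterministic data sets whose empirical distributions converge weakly to an angular measure $H_0$. The rate function is $KL(H_0,\cdot)$, so that the posterior is consistent at exponential speed. Two cases are covered. If the logarithm of the $s$th prior moment of the concentration parameters is $o(s^2)$, as for a gamma prior, then $H_0$ is arbitrary, and the mean log-inverse distance of the $n$ angles to the boundary is required to be $O(\log n)$. With a log-normal prior, $H_0$ is required to be atomless and this mean to be $o(\log n)$. The moment condition of the first case cannot be weakened. Consistency follows for the rank-transformed extremes of a weakly dependent series in a domain of attraction, with no second-order assumption, provided that the number of retained points is at least a power of the sample size and, in the log-normal case, that $H_0$ charges neither points nor the boundary.

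*Keywords:* multivariate extremes, semi parametric Bayesian inference, mixture models, posterior consistency, large deviations

## 1. Introduction

The probability that several variables are large at the same time is governed by the *angular measure*, a probability distribution on the unit simplex whose only constraint is to have its mean at the centroid. Boldi and Davison (2007) proposed to model it by a Dirichlet mixture (DM). Sabourin and Naveau (2013) found a parametrization in which the constraint holds automatically, and built a prior on it. Their Proposition 2, derived from Schwartz (1965), states that the posterior is weakly consistent when the angles are independent draws from a density in the Kullback-Leibler (KL) closure of the model. They left open the extent of this closure and the behavior of the posterior outside of it.

In applications, the model is fitted to the angles of the largest observations of a time series, after the margins have been estimated. Such angles are dependent, and the angular measure is only the weak limit of their distribution. The limit itself may be singular, or may charge the boundary of the simplex. None of these situations is within the scope of Schwartz's theorem.

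Later work has followed other directions. Padoan and Rizzelli (2022) prove consistency for max-stable distributions under Bernstein polynomial priors. Their angular measures consist of masses at the vertices and of a continuous density, bounded in dimension three or more, and they treat data from a neighborhood of the model by remote contiguity. Dombry et al. (2023) study Bayesian threshold methods for a uni-variate response. Outside extreme value theory, Wu and Ghosal (2008) give sufficient conditions for the KL property of kernel mixtures, and Rousseau (2010) obtains adaptive rates for Beta mixtures at smooth densities. Shalizi (2009) derives posterior large deviations for dependent and misspecified data, under assumptions on likelihood ratios and relative entropy rates.

Results that hold for individual data sequences are known for simpler priors. Diaconis and Freedman (1990) give such bounds on a finite sample space. The closest precedent for the present work is due to Ganesh and O'Connell (2000), who show that the posterior of a Dirichlet *process* obeys a large deviation principle with the reversed relative entropy as rate function. Their argument relies on conjugacy. We are not aware of a counterpart for kernel mixtures with an unbounded number of components and a free scale for each.

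We prove such a principle for the constrained DM model (section 3). The conditions bear on the weak limit of the empirical distribution and on the distance of the data to the boundary. For the untruncated prior of Sabourin and Naveau, the result contains their consistency statement, extends it beyond the KL closure, and gives the exact exponential rate. With a lighter tail for the concentration parameters, all angular measures are covered, and we identify the tail for which this is so. Section 4 applies the result to samples from the angular measure and to rank-transformed extremes. Limitations are discussed in section 5, and proofs are gathered in the appendices.

## 2. Background and notations

### 2.1. Angular measures and angular data

Let $d\ge2$, let $S=\{w\in[0,1]^d:\sum_j w^{(j)}=1\}$ be the unit simplex, $S^\circ$ its relative interior and $\gamma_0=(1/d,\dots,1/d)$ its centroid. We write $\|\cdot\|$ for the $L^1$ norm and $\underline w=\min_j w^{(j)}$. Inequalities between vectors are coordinatewise. For a probability measure $Q$ on $S$, set
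$$\Delta(Q)=\Big\|\int w\,dQ(w)-\gamma_0\Big\|.$$
The angular measures form the weakly compact set $\mathcal H=\{H:\Delta(H)=0\}$.

The weak topology is metrized by the Wasserstein distance $\mathcal W$ of order one associated with $\|\cdot\|$, and $|\Delta(Q)-\Delta(Q')|\le\mathcal W(Q,Q')$. Put $KL(H_0,H)=\int\log(dH_0/dH)\,dH_0$ if $H_0\ll H$, and $+\infty$ otherwise. As $S$ has diameter two, $\mathcal W$ is bounded by the total variation norm, and Pinsker's inequality gives
$$\mathcal W(H_0,H)^2\le 2\,KL(H_0,H).\tag{1}$$

A data set is any family $w_1,\dots,w_n$ in $S^\circ$, ties being allowed. It enters our assumptions through
$$P_n=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad \ell_n=1+\frac1n\sum_{i=1}^n\log(1/\underline w_i).$$

### 2.2. Re-parametrized Dirichlet mixture model (Sabourin and Naveau, 2013)

The Dirichlet density with mean $\mu\in S^\circ$ and concentration $\nu>0$ is
$$f_{\mu,\nu}(w)=\frac{\Gamma(\nu)}{\prod_j\Gamma(\nu\mu^{(j)})}\prod_j (w^{(j)})^{\nu\mu^{(j)}-1}.$$
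It is also denoted $f_\alpha$, with $\alpha=\nu\mu$. A DM density is $h_\theta=\sum_{m=1}^kp_mf_{\mu_m,\nu_m}$, subject to $\sum_mp_m\mu_m=\gamma_0$, and $H_\theta\in\mathcal H$ is the corresponding measure.

Define the remaining weights $\rho_m$ and centers of mass $\gamma_m$ by
$$\rho_m=1-\sum_{j\le m}p_j,\qquad \rho_m\gamma_m=\gamma_0-\sum_{j\le m}p_j\mu_j\qquad(m<k).$$
If $\mu_m\ne\gamma_{m-1}$, let $T_m>0$ be such that $I_m=\gamma_{m-1}+T_m(\gamma_{m-1}-\mu_m)$ lies on the boundary of $S$. The eccentricity $e_m\in(0,1)$ is given by either of the relations
$$\gamma_m=(1-e_m)\gamma_{m-1}+e_mI_m,\qquad p_m/\rho_m=e_mT_m.\tag{2}$$
The parameter $\theta=(k,\mu_{1:k-1},e_{1:k-1},\nu_{1:k})$ is then unconstrained, with $\mu_k=\gamma_{k-1}$ and $p_k=\rho_{k-1}$.

Given a prior $\pi$, the posterior is
$$\pi_n(E)=\frac1Z\int_EL\,d\pi,\qquad L(\theta)=\prod_{i=1}^nh_\theta(w_i),\qquad Z=\int L\,d\pi.$$

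## 3. Asymptotic behavior of the posterior

### 3.1. Prior definition

We call *sequential prior* the distribution of $(k,\mu,e)$ from section 3.2 of Sabourin and Naveau (2013), without truncation. It depends on constants $\chi_\mu,\chi_e>0$ and $e^*\in(0,1)$. The number $k$ follows a non-degenerate geometric distribution. Then, for $m=1,\dots,k-1$ in turn, $\mu_m$ is Dirichlet with mean $\gamma_{m-1}$ and concentration $\chi_\mu/\underline\gamma_{m-1}$, and $e_m$ is Beta with parameters
$$(a_1,a_2)=\frac{\chi_e\,(\bar e_m,\,1-\bar e_m)}{\min(\bar e_m,1-\bar e_m)},\qquad \bar e_m=\min\Big\{\frac1{T_m(k-m)},\,e^*\Big\}.$$

Only a few features of this construction matter. A prior is said to be *regular* if the following conditions hold for some $b\ge1$.

- **(P1)** $\exp(-bk)\le\pi(k)\le b\exp(-k/b)$ for all $k\ge1$.
- **(P2)** For $m<k$, given $k$ and $\mu_{1:m-1}$, the vector $\mu_m$ has a density bounded by $b\,\underline\mu_m^{-b}$.
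- **(P3)** Let $k\ge2$ and $\eta\in(0,1/2]$. Let $q_1,\dots,q_{k-1}$ be non-negative measurable functions of $\mu_{1:k-1}$ such that $\sum_{m<k}q_m\mu_m\le\gamma_0$. Then, for every Borel set $A$,
$$\pi\big(\mu_{1:k-1}\in A,\ p_m\ge(1-\eta)q_m\text{ for all }m<k\ \big|\ k\big)\ \ge\ \int_A\prod_{m<k}(\eta\,\underline\mu_m)^{b/\eta}\,d\mu_m .$$
- **(P4)** Given $(k,\mu,e)$, the $\nu_m$'s are independent with a fixed distribution $G$. All positive moments of $G$ are finite, and $G$ has a density that is at least $\exp(-b\nu^b)$ on $[1,\infty)$.

Condition (P3) says that any weights compatible with the moment constraint can nearly be reached. Condition (P4) holds for gamma and Weibull distributions, and for the log-normal distribution used by Sabourin and Naveau. The next proposition is proved in Appendix A, where it is also checked that $0<Z<\infty$ for a regular prior.

**Proposition 1.** *The sequential prior, combined with any $G$ satisfying* (P4), *is regular.*

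### 3.2. Large deviations and consistency

A component with a large concentration can fit a few nearly tied observations very well. How much the posterior gains from this depends on the growth of
$$\kappa(s)=\log\int\nu^s\,dG(\nu),\qquad s\to\infty.$$
This function is $O(s\log s)$ for gamma and Weibull distributions, and of exact order $s^2$ for a log-normal one.

Our main result follows (see Appendices B and C for the proof). The data sets are deterministic and need not be nested, and $n$ may run through any sequence tending to infinity.

**Theorem 1.** *Let $\pi$ be a regular prior, and consider data sets such that $P_n$ converges weakly to $H_0\in\mathcal H$. Assume one of the following.*

*(i) $\kappa(s)=o(s^2)$ and $\ell_n=O(\log n)$.*

*(ii) $\kappa(s)=O(s^2)$, $\ell_n=o(\log n)$ and $H_0$ has no atom.*

*Then, for every closed $F\subset\mathcal H$ and every open $O\subset\mathcal H$,*
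$$\limsup_n\frac1n\log\pi_n(H_\theta\in F)\le-\inf_{H\in F}KL(H_0,H),\tag{3}$$
$$\liminf_n\frac1n\log\pi_n(H_\theta\in O)\ge-\inf_{H\in O}KL(H_0,H).\tag{4}$$
*In particular, the posterior is weakly consistent at $H_0$: for every $\delta>0$,*
$$\pi_n\big(\mathcal W(H_\theta,H_0)\ge\delta\big)\le\exp\{-n\delta^2/2+o(n)\}.\tag{5}$$

It may happen that $KL(H_0,H_\theta)=\infty$ for every $\theta$, so the proof cannot compare the likelihood with a true density. Instead, we expand the likelihood over the allocations of observations to components. The narrow components that receive many observations are kept, and all the others are replaced with kernels from a fixed grid. The numerator and the denominator of the posterior are both compared with the same sum over such reduced allocations. This sum cancels and never has to be evaluated.

### 3.3. Necessity of the moment condition

For the sequential prior, the log-normal tail is the point at which some angular measures must be excluded (see Appendix D).

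**Proposition 2.** *Take the sequential prior, with $G$ satisfying* (P4). *The bounds* (3) *and* (4) *hold for all $H_0\in\mathcal H$ and all data sets with $P_n\to H_0$ and $\ell_n=O(\log n)$ if and only if $\kappa(s)=o(s^2)$. When this condition fails,* (4) *fails for the data $w_1=\dots=w_n=\gamma_0$.*

In particular, the assumption on atoms cannot be dropped from case (ii).

### 3.4. A finite sample bound

With a gamma or Weibull prior on the concentrations, the posterior stays polynomially close to the empirical measure, up to the amount by which the latter violates the moment constraint. The bound is uniform over data sets (see Appendix C).

**Proposition 3.** *Let $\pi$ be regular, with $\int\exp(\nu^a)\,dG(\nu)<\infty$ for some $a\in(0,1]$. There are $c,C>0$, depending only on $d$ and $\pi$, such that for every $n$ and every data set with $\ell_n\le n^c$,*
$$\pi_n\Big(\mathcal W(H_\theta,P_n)>C\big\{n^{-c}+\Delta(P_n)^{1/2}\big\}\Big)\le C\exp(-\sqrt n).$$

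## 4. Application to two sampling schemes

### 4.1. Samples from the angular measure

If the angles form a stationary ergodic sequence with marginal distribution $H_0$, then $P_n\to H_0$ almost surely. The ergodic theorem also controls $\ell_n$, which gives the following.

**Corollary 1.** *Let $\pi$ be regular and let $(w_i)$ be stationary and ergodic, with marginal $H_0\in\mathcal H$ such that $\int\log(1/\underline w)\,dH_0<\infty$. If $\kappa(s)=o(s^2)$, or if $\kappa(s)=O(s^2)$ and $H_0$ has no atom, then* (3)–(5) *hold almost surely.*

This covers the whole KL closure of the model. Indeed, if $KL(H_0,H_\theta)<\infty$ for a single $\theta$, the entropy inequality yields
$$t\int\log(1/\underline w)\,dH_0\le KL(H_0,H_\theta)+\log\int\underline w^{-t}\,dH_\theta,$$
which is finite for small $t>0$. The extension is strict, also for the log-normal prior. It includes the singular atomless angular measures carried by a compact subset of $S^\circ$, and the angular densities on such a subset with $\int h_0\log h_0=\infty$. All of these are at infinite divergence from every $H_\theta$.

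### 4.2. Largest observations with unknown margins

Let $(X_t)$ be a stationary series in $\mathbb R^d$ with continuous margins $F_j$, and let $Y_t^{(j)}=-1/\log F_j(X_t^{(j)})$. The domain of attraction condition (Resnick, 2007) states that, vaguely on $[0,\infty]^d\setminus\{0\}$,
$$s\,P(Y_0/s\in\cdot)\underset{s\to\infty}{\longrightarrow}\Lambda,\qquad \Lambda\{\|y\|>r,\ y/\|y\|\in B\}=d\,r^{-1}H_0(B),\tag{6}$$
where $H_0\in\mathcal H$ and $\Lambda$ has no mass at infinity. As for serial dependence, assume that
$$\sum_{t\ge1}\ \sup_g\ \big|\mathrm{Corr}\{g(X_0),g(X_t)\}\big|<\infty,\tag{7}$$
the supremum being over bounded measurable $g$ with $g(X_0)$ non-degenerate. This holds for independent or finitely dependent series.

Given $X_1,\dots,X_N$, define
$$R_t^{(j)}=\#\{s\le N:X_s^{(j)}\le X_t^{(j)}\},\qquad \hat Y_t^{(j)}=-1\big/\log\{R_t^{(j)}/(N+1)\}.$$
The model is fitted to the angles $\hat Y_t/\|\hat Y_t\|$ of the $n$ points with largest norm, ties being broken arbitrarily. The next corollary is proved in Appendix E.

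**Corollary 2.** *Let $\pi$ be regular, assume* (6) *and* (7), *and let $n\to\infty$ with $n/N\to0$ and $\log N=O(\log n)$. Suppose that $\kappa(s)=o(s^2)$, or else that $\kappa(s)=O(s^2)$ and that $H_0$ is atomless with $H_0(S^\circ)=1$. Then, for $\delta>0$ and $t<\delta^2/2$, with probability tending to one,*
$$\pi_n\big(\mathcal W(H_\theta,H_0)\ge\delta\big)\le\exp(-nt).$$

In this scheme, the untruncated prior of Sabourin and Naveau is thus consistent at every angular measure that has a density. With gamma concentrations, it is consistent at every angular measure, including those of max-linear models and of asymptotic independence. No rate of convergence is needed in (6), and $X_0$ need not have a density.

## 5. Discussion

Under the conditions of Theorem 1, the posterior of the DM model has the same exponential behavior as that of a Dirichlet process, restricted to $\mathcal H$. Whenever the data keep far enough from the boundary (and, for the log-normal prior, the limit is atomless), consistency of the empirical angular measure carries over to the posterior.

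Some restrictions remain. Proposition 2 of Sabourin and Naveau (2013) applies to every prior with full support, whereas we need (P1)–(P4). Our conclusions concern the weak topology, and they cannot hold in total variation since $H_0$ may be singular. Proposition 2 above shows a failure of the large deviation lower bound, not of consistency. Finally, we have not shown that the conditions on $\ell_n$ are necessary, and the exponent in Proposition 3 is not claimed to be optimal.

## Appendix A. Dirichlet kernels and the sequential prior

In the appendices, $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $d$ and on the prior.

**Lemma 1.** *Let $w,\mu\in S^\circ$ and $\nu>0$.*

*(a) For each $j$,*
$$f_{\mu,\nu}(w)\le\underline\mu\,\nu^{d-1}\,\underline w^{-d}\exp\big\{-\nu\big(\sqrt{\mu^{(j)}}-\sqrt{w^{(j)}}\big)^2\big\}.$$
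*In particular, $f_{\mu,\nu}(w)\le C\underline\mu\,\underline w^{-2d}$ if $\underline\mu\le\underline w/4$.*

*(b) If $0<\nu'\le\nu$, then $f_{\mu,\nu}(w)\le(\nu/\nu')^d\exp\{-(\nu-\nu')\|w-\mu\|^2/2\}\,f_{\mu,\nu'}(w)$.*

*(c) If $0<\alpha\le\beta$, then $f_\alpha(w)\le\underline w^{-\|\beta-\alpha\|}f_\beta(w)$.*

*(d) For an integer $V\ge1$, $f_{\mu,\nu}$ is a finite mixture of Dirichlet densities with concentration $\nu+V$.*

*(e) $\int\|x-\mu\|f_{\mu,\nu}(x)\,dx\le\sqrt{d/\nu}$.*

*Proof.* Let $s(x)=\Gamma(x)\exp(x)x^{-x}$. Since $\log x-1/x<\Gamma'(x)/\Gamma(x)<\log x$, the function $s$ decreases, while $xs(x)$ increases from its limit $1$ at zero. With $K=\sum_j\mu^{(j)}\log(\mu^{(j)}/w^{(j)})$,
$$f_{\mu,\nu}(w)=\frac{s(\nu)}{\prod_js(\nu\mu^{(j)})}\ \frac{\exp(-\nu K)}{\prod_jw^{(j)}}.$$
In the first ratio, use $s(\nu)\le s(\nu\mu^{(j)})$ for a largest coordinate and $1/s(x)\le x$ for the others. The ratio is then at most $\underline\mu\nu^{d-1}$. As $K\ge\sum_j(\sqrt{\mu^{(j)}}-\sqrt{w^{(j)}})^2$, the first part of (a) follows. If $\underline\mu\le\underline w/4$, a smallest coordinate of $\mu$ gives the factor $\nu^{d-1}\exp(-\nu\underline w/4)\le C\underline w^{1-d}$, whence the second part.

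Statement (b) follows from the same formula, the two monotonicity properties and $K\ge\|w-\mu\|^2/2$. For (c), the constant $\Gamma(\|\alpha\|)/\prod_j\Gamma(\alpha^{(j)})$ increases in each coordinate, because $\Gamma'/\Gamma$ increases. Statement (d) is the classical degree elevation of Bernstein polynomials: multiply $f_{\mu,\nu}(w)$ by $(\sum_jw^{(j)})^V=1$ and expand. Finally, the $j$th coordinate has variance at most $\mu^{(j)}/\nu$, and (e) follows from the Cauchy-Schwarz inequality. □

By (a), $L(\theta)\le\sum_m\nu_m^{(d-1)n}\prod_i\underline w_i^{-d}$. Hence $0<Z<\infty$ under (P1) and (P4).

*Proof of Proposition 1.* Condition (P1) is clear.

*Condition* (P2). Given the previous means and eccentricities, $\mu_m$ has density $f_{\gamma,\nu}$, with $\gamma=\gamma_{m-1}$ and $\nu=\chi_\mu/\underline\gamma$. Apply Lemma 1(a) at a smallest coordinate of $\gamma$. Since $(\sqrt x-\sqrt y)^2\ge y/2-x$,
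$$f_{\gamma,\nu}(\mu)\le\nu^{d-1}\underline\mu^{-d}\exp(\chi_\mu-\nu\underline\mu/2)\le C\underline\mu^{-2d}.\tag{A.1}$$

*Condition* (P3). As $\bar e_m\le e^*<1$, the Beta parameters satisfy $\chi_e\le a_1\le C$, $a_2\ge\chi_e$ and $c\le a_2\bar e_m\le C$. By Stirling's formula, the Beta function therefore satisfies
$$c\,\bar e_m^{-a_1}\le1/B(a_1,a_2)\le C\,\bar e_m^{-a_1}.\tag{A.2}$$

Put $\zeta=\eta/(2d)$. For fixed $\mu_{1:k-1}$, consider the box
$$p_m-(1-\eta)q_m\in[\zeta/(2k),\ \zeta/k],\qquad m<k.$$
On this box, $\sum_{m<k}p_m\mu_m\le\gamma_0-\zeta$. The weights are thus admissible, apart from the null set where some $\mu_m=\gamma_{m-1}$, and $\rho_m\ge\zeta$, $\underline\gamma_m\ge\zeta$ for all $m<k$. Reading (2) at a zero coordinate of $I_m$ also gives $1-e_m\ge\zeta$. The joint density of $(\mu_1,p_1,\dots,\mu_{k-1},p_{k-1})$ is a product of conditional densities, which we bound from below on the box.

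The Dirichlet parameters of $\mu_m$ are at least $\chi_\mu$, and their sum is at most $\chi_\mu/\zeta$. By Lemma 1(c), the conditional density of $\mu_m$ is at least $c\,\underline\mu_m^{C/\zeta}$.

Write $r=k-m$ and $x=e_mT_m=p_m/(\rho_{m-1}-p_m)$, so that $dx/dp_m\ge1$. By (A.2), the conditional density of $p_m$ is at least
$$c\,x^{-1}(e_m/\bar e_m)^{a_1}(1-e_m)^{a_2}.$$
Here $rx\le e_m/\bar e_m\le rx+C$ and $\zeta/(2k)\le x\le p_m/\zeta$. Also, $-\log(1-e_m)\le2e_m\log(1/\zeta)$ by convexity. Consequently,
$$x^{-1}\ge r\exp(-rx),\qquad (e_m/\bar e_m)^{a_1}\ge\{r\zeta/(2k)\}^C,\qquad(1-e_m)^{a_2}\ge\zeta^{C(1+rx)}.$$
The conditional density of $p_m$, multiplied by the side $\zeta/(2k)$ of the box, is thus at least $(r/k)^C\zeta^{C(1+kp_m/\zeta)}$.

Now take the product over $m$, using $\prod_{r<k}(r/k)=k!/k^k\ge\exp(-k)$ and $\sum_mp_m\le1$. The integral of the joint density over the box is at least $\zeta^{Ck/\zeta}\prod_{m<k}\underline\mu_m^{C/\zeta}$. Since $k\le2(k-1)$ and $\zeta\ge\eta^C$, this gives (P3) for $b$ large enough. □

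## Appendix B. Upper and lower bounds on the integrated likelihood

### Appendix B.1. Reduced allocations

In this appendix, the prior is regular, the data set is fixed and $\ell=\ell_n$. Let $\eta\in(0,\eta_0]$ and let $V,M\ge1$ be integers such that
$$V\ge\eta^{-3},\qquad\int_{\nu>V}\nu^{(d+1)M}\,dG(\nu)\le\eta.\tag{B.1}$$
The constant $\eta_0\le\min\{1/(4b),1/(2d)\}$ is taken small enough that $\nu^d\exp\{-(\nu-1)\eta^2/2\}\le\eta$ whenever $\eta\le\eta_0$ and $\nu\ge\eta^{-3}$. Set
$$\tau=\eta/\ell,\qquad \varepsilon=\eta+\frac{\ell}{M\eta^2}+\frac{V^{2d+b}\ell^{d+1}}n,$$
and note that $\prod_i\underline w_i^{-\tau}\le\exp(n\eta)$.

For $\alpha=\nu\mu$ and $w\in S$, let
$$D_\alpha(w)=\|w-\mu\|+\sqrt{d/\nu}.$$
By Lemma 1(e), this bounds the Wasserstein distance between $\delta_w$ and $f_\alpha$. If $\|\alpha\|\ge1$ and $\alpha\le\beta\le\alpha+\tau$, then Lemma 1(c) and a direct computation give
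$$f_\alpha(w)\le\underline w^{-d\tau}f_\beta(w),\qquad|D_\alpha(w)-D_\beta(w)|\le C\tau.\tag{B.2}$$

The *grid* $\beta_1,\dots,\beta_J$ consists of the points of $\{\tau,2\tau,\dots\}^d$ with norm in $[1,3V]$. We have $J\le(3V/\tau)^d\le CV^{2d}\ell^d$. Any vector $\alpha\ge0$ with norm in $[1,2V]$ can be rounded up to a grid point $\beta\le\alpha+\tau$.

A *reduced allocation* $\omega$ consists of an integer $j\ge0$, of additional parameters $\beta_m=\nu_m\mu_m$ for $J<m\le J+j$, and of labels $z_1,\dots,z_n\in\{1,\dots,J+j\}$. With $n_m=\#\{i:z_i=m\}$, it is required that, for every $m>J$,
$$n_m\ge M,\qquad\text{and}\qquad\underline\mu_m\ge\eta\,\underline w_i^{2d}\ \text{ whenever }z_i=m.$$
These requirements imply $j\le n/M\le n\varepsilon$ and
$$\sum_{m>J}\log\frac1{\eta\underline\mu_m}\le\frac1M\sum_{i=1}^n\Big(2\log\frac1\eta+2d\log\frac1{\underline w_i}\Big)\le C\eta\,n\varepsilon.\tag{B.3}$$
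Define
$$\Phi(\omega)=\prod_{i=1}^n\frac{n_{z_i}}n\,f_{\beta_{z_i}}(w_i),\qquad\bar D(\omega)=\frac1n\sum_{i=1}^nD_{\beta_{z_i}}(w_i).$$
Let $\sigma$ be the measure on reduced allocations with density $\Phi$, with respect to the counting measure for $(j,z)$ and to $\prod_{m>J}d\mu_m\,dG(\nu_m)$. Finally, put
$$Z_\lambda=\int\exp(-\lambda n\bar D)\,d\sigma.$$

### Appendix B.2. Upper bound

**Lemma 2.** *Let $B\ge1$, $a\in\mathbb R$, and let $E$ be a measurable subset of $\{\nu_k\le\exp(n\eta)\}$. Suppose that for each $\theta\in E$ there is a $B$-Lipschitz function $\psi:S\to[1/B,B]$ with $\int\psi\,dH_\theta\le1$ and $\int\log\psi\,dP_n\ge a$. Then, with $C$ depending also on $B$,*
$$\int_EL\,d\pi\le\exp(-na+Cn\varepsilon)\,Z_{d+1}.$$

*Proof.* Fix $\theta\in E$ and the corresponding $\psi$.

*Step 1: perturbation and refinement.* The last mean vector need not have a prior density, so we perturb it. Let $U$ be uniform on $S^\circ$ and independent of $\theta$. Set $r=\tau\exp(-n\eta)$, $\mu_k'=(1-r)\mu_k+rU$, and $\mu'_m=\mu_m$ for $m<k$. Since $r\nu_k\le\tau$, Lemma 1(b) and (c) give
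$$f_{\mu_k,\nu_k}(w)\le(1-r)^{-d}f_{\mu_k,(1-r)\nu_k}(w)\le\exp(C\eta)\,\underline w^{-\tau}f_{\mu_k',\nu_k}(w).$$

Let $\mathcal N=\{m:\nu_m>V\}$, and apply Lemma 1(d) to the components outside $\mathcal N$. This writes $h_\theta$ as a mixture in which all concentrations exceed $V$. By Lemma 1(e) and $\sqrt{d/V}\le\eta$, the weighted average of $\psi$ over its mean vectors is at most $1+B\eta$. If $k\in\mathcal N$, replace $\mu_k$ with $\mu_k'$, which moves it by at most $2\eta$. We obtain a mixture $h'$ with the following properties:

- $h_\theta(w)\le\exp(C\eta)\,\underline w^{-\tau}h'(w)$;
- the weighted average of $\psi$ over its mean vectors is at most $1+C\eta$;
- its components are the $f_{\mu'_m,\nu_m}$, $m\in\mathcal N$, and kernels with concentration in $(V,2V]$.

*Step 2: transfer of $\psi$ to the weights.* Write $\tilde f_\alpha=f_\alpha\exp\{-(d+1)D_\alpha\}$, so that $f_\alpha\le C\tilde f_\alpha$ when $\|\alpha\|\ge1$. For $\nu>V$,
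$$\psi(w)f_{\mu,\nu}(w)\le\exp(C\eta)\,\psi(\mu)\tilde f_{\mu,\nu}(w)+C\eta\,\tilde f_{\mu,1}(w).$$
Indeed, the first term on the right suffices if $\|w-\mu\|\le\eta$. Otherwise the second one does, by Lemma 1(b) and the choice of $\eta_0$.

For $m\in\mathcal N$, let
$$F_m(w)=\tilde f_{\mu_m',\nu_m}(w)\,\mathbf 1\{\underline\mu_m'\ge\eta\,\underline w^{2d}\}.$$
As $f_{\gamma_0,d}$ is constant, the second part of Lemma 1(a) gives $\tilde f_{\mu_m',\nu_m}\le F_m+C\eta\tilde f_{\gamma_0,d}$. Altogether,
$$\psi(w)h_\theta(w)\le\exp(C\eta)\,\underline w^{-\tau}\Big\{K(w)+\sum_{m\in\mathcal N}v_mF_m(w)\Big\}.\tag{B.4}$$
Here $K$ is a finite non-negative combination of functions $\tilde f_\alpha$ with $1\le\|\alpha\|\le2V$. Its coefficients and the $v_m\ge0$ do not depend on $w$, and they sum to at most $1+C\eta$.

*Step 3: removal of small clusters.* Multiply (B.4) over the observations and expand the product. Each term assigns every observation to $K$ or to some $F_m$. Let $A\subset\mathcal N$ be the set of indices used at least $M$ times. For $m\in\mathcal N\setminus A$, Lemma 1(b) and $\eta\nu_m\ge1$ give
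$$F_m\le\nu_m^{d+1}\cdot C\eta\,\tilde f_{\mu_m',1}.$$
The product of the factors $\nu_m^{d+1}$ so introduced is at most $\prod_{m\notin A}Y_m$, where $Y_m=\nu_m^{(d+1)M}$ if $\nu_m>V$ and $Y_m=1$ otherwise.

Fix $A$ and the observations assigned to each of its elements, and sum over the assignments of the remaining observations. Each of these contributes at most
$$K'(w_i)=K(w_i)+C\eta\sum_{m\in\mathcal N}v_m\tilde f_{\mu'_m,1}(w_i).$$
Rounding up and using (B.2),
$$K'(w)\le\exp(C\tau)\,\underline w^{-d\tau}\sum_{m\le J}u_m\tilde f_{\beta_m}(w),\qquad \sum_{m\le J} u_m+\sum_{m\in\mathcal N}v_m\le1+C\eta.$$
Expand once more over the grid. For non-negative numbers $c_m$ and counts $n_m$ summing to $n$, we have $\prod_mc_m^{n_m}\le(\sum_mc_m)^n\prod_m(n_m/n)^{n_m}$. Applying this to the coefficients, and using $\prod_i\psi(w_i)\ge\exp(na)$, we get
$$L(\theta)\le\exp(-na+Cn\eta)\sum_{A\subset\{1,\dots,k\}}\ \prod_{m\notin A}Y_m\ \sum_z\Phi(\omega)\exp\{-(d+1)n\bar D(\omega)\}.\tag{B.5}$$
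The inner sum runs over the reduced allocations with $j=|A|$ whose additional parameters are $(\mu'_m,\nu_m)_{m\in A}$, listed by increasing index. The right-hand side no longer involves $\psi$ or the coefficients $u_m,v_m$.

*Step 4: integration.* Take the expectation of (B.5) over $\theta$ and $U$, first given $k$. By (P4) and (B.1), the concentrations outside $A$ contribute at most $(1+\eta)^k$.

Given $\theta$, the vector $\mu_k'$ has a density bounded by $Cr^{1-d}$. By (P2) and successive conditioning, $(\mu_m')_{m\in A}$ therefore has a density bounded by $Cr^{1-d}\prod_{m\in A}b\,(\underline\mu_m')^{-b}$. On reduced allocations, this is at most $\exp(Cn\varepsilon)$, by (B.3) and because $\log(1/r)=n\eta+\log(\ell/\eta)\le Cn\varepsilon$.

It remains to sum over $k$ and over the sets $A$ of size $j$. Since $\binom kj\le(4b)^j\exp\{k/(4b)\}$ and $\eta\le1/(4b)$, condition (P1) gives
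$$\sum_k\pi(k)\binom kj(1+\eta)^k\le C(4b)^j\le\exp(Cn\varepsilon).$$
Summing over $j$ completes the proof. □

### Appendix B.3. Lower bound

**Lemma 3.** *Let $Q=n^{-1}\sum_i\xi_i\delta_{w_i}+Q'$ be a probability measure on $S$, where $Q'$ is a non-negative measure, $0<\xi_i\le\xi^*$ and $\xi^*\ge1$. There is a constant $C$ such that, for $x\in(0,\infty]$, the event*
$$E=\big\{\mathcal W(H_\theta,Q)\le C\big(\Delta(Q)+\xi^*(x+\eta)\big)\big\}$$
*satisfies*
$$\int_EL\,d\pi\ge\exp\{-dn\Delta(Q)-C\xi^*n\varepsilon\}\ \prod_i\xi_i\int_{\bar D\le x}\exp(-d\xi^*n\bar D)\,d\sigma.$$
*In particular, taking $Q=P_n$, $\xi_i=\xi^*=1$ and $x=\infty$,*
$$Z\ge\exp\{-dn\Delta(P_n)-Cn\varepsilon\}\,Z_d.\tag{B.6}$$

*Proof.* Let $\omega$ be a reduced allocation with $\bar D\le x$. Consider the mixtures with $k=J+j+1$ components such that $\nu_m\mu_m\in\beta_m+[0,\tau]^d$ for $m\le J$, and whose next $j$ components have the additional parameters of $\omega$.

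Assign each $y\in S$ to the grid point obtained by rounding up $Vy$. Let $q'_m$ be the $Q'$-mass assigned to $\beta_m$, with $q'_m=0$ for $m>J$. Define
$$\hat q_m=q_m'+\frac1n\sum_{i:z_i=m}\xi_i,\qquad \hat H=\sum_{m<k}\hat q_mf_{\mu_m,\nu_m}.$$
Transport each piece of $Q$ to the kernel to which it is assigned. The cost per unit mass is at most $D_{\beta_{z_i}}(w_i)+C\tau$ for $w_i$, by (B.2), and at most $C\eta$ for $Q'$. Hence
$$\mathcal W(\hat H,Q)\le\xi^*(\bar D+C\eta),\qquad\Delta(\hat H)\le\Delta(Q)+\xi^*(\bar D+C\eta).\tag{B.7}$$

Put $q_m=\hat q_m/\{1+d\Delta(\hat H)\}$. For fixed $(j,z)$, these weights are functions of $\mu_{1:k-1}$ only, and $\sum_{m<k}q_m\mu_m\le\gamma_0$. Suppose that $p_m\ge(1-\eta)q_m$ for all $m<k$. Then $H_\theta\ge(1-\eta)\hat H/\{1+d\Delta(\hat H)\}$, so that
$$\mathcal W(H_\theta,\hat H)\le2\{\eta+d\Delta(\hat H)\}.$$
Together with (B.7), this shows that $\theta\in E$.

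The inequality of arithmetic and geometric means, applied within each cluster, gives $\prod_i\hat q_{z_i}\ge\prod_i\xi_i\,(n_{z_i}/n)$. By (B.2) and (B.7), the term indexed by $z$ in the expansion of $L(\theta)$ thus satisfies
$$\prod_ip_{z_i}f_{\mu_{z_i},\nu_{z_i}}(w_i)\ge\exp\{-dn\Delta(Q)-d\xi^*n\bar D-C\xi^*n\eta\}\ \Phi(\omega)\prod_i\xi_i.$$

We integrate this inequality using (P1), (P3) and (P4). First, $\pi(k)\ge\exp(-Cn\varepsilon)$. Second, by (B.3), the factors $(\eta\underline\mu_m)^{b/\eta}$ with $m>J$ have a product of at least $\exp(-Cn\varepsilon)$. Third, on each cell $\beta_m+[0,\tau]^d$ with $m\le J$, we have $1\le\nu\le4V$, $\underline\mu\ge\tau/(4V)$ and $d\alpha=\nu^{d-1}d\mu\,d\nu$. The integral of $(\eta\underline\mu)^{b/\eta}\,d\mu\,dG(\nu)$ over the cell is therefore at least
$$\Big(\frac{\eta\tau}{4V}\Big)^{b/\eta}\tau^d\,(4V)^{1-d}\exp\{-b(4V)^b\}\ge\exp(-CV^b\ell).$$
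The $J$ cells together contribute at least $\exp(-Cn\varepsilon)$.

Distinct values of $j$ correspond to distinct values of $k$, and distinct $z$ to distinct terms of $L$. The resulting bounds may thus be added. □

### Appendix B.4. The last concentration parameter

**Lemma 4.** *Let $x\ge x_0$, where $x_0\ge 2$ depends only on $d$. If no closed ball of radius $x^{-1/3}$ contains more than $n'$ observations, then*
$$\pi_n(\nu_k>x)\le C\int_{\nu>x}\nu^{dn'}\,dG(\nu).$$

*Proof.* Suppose that $\nu_k>x$, and let $\theta'$ be obtained by replacing $\nu_k$ with $\nu'\in[1,2]$. By Lemma 1(b), $f_{\mu_k,\nu_k}/f_{\mu_k,\nu'}\le\nu_k^d$ everywhere. At distance greater than $x^{-1/3}$ from $\mu_k$, this ratio is at most $\nu_k^d\exp\{-(\nu_k-2)\nu_k^{-2/3}/2\}$, which is at most one if $x_0$ is large. Hence $L(\theta)\le\nu_k^{dn'}L(\theta')$. Integrating over $\theta$, and over $\nu'\in[1,2]$ with respect to $G$, gives
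$$G([1,2])\int_{\nu_k>x}L\,d\pi\le Z\int_{\nu>x}\nu^{dn'}dG(\nu).\qquad\square$$

## Appendix C. Large deviations of the posterior

*Proof of Theorem 1.*

*Choice of $V$, $M$ and $\eta$.* Let $V=\lceil n^{1/(4d+2b)}\rceil$ and $M=\lceil K\log n\rceil$, with $K>0$. For $s=(d+1)M$, Markov's inequality gives
$$\int_{\nu>V}\nu^s\,dG\le\exp\{\kappa(2s)-s\log V\}.$$
In case (i), this tends to zero for every fixed $K$, hence also for some $K=K_n\to\infty$. In case (ii), it tends to zero for a small enough fixed $K$. In both cases, the choice made satisfies $\ell_n/M\to0$.

Next, fix $t>0$. Lemma 4 with $x=\exp(tn)$ gives, for any $s>0$,
$$\pi_n\big(\nu_k>\exp(tn)\big)\le C\exp\{\kappa(dn'+s)-stn\}.$$
In case (i), take $n'=s=n$. The exponent is then $-tn^2+o(n^2)$.

In case (ii), we may take $n'=o(n)$. Otherwise, along a subsequence, balls with vanishing radii and converging centers would carry a fixed fraction of $P_n$, and $H_0$ would have an atom. Let $A>0$ be such that $\kappa(s)\le As^2$ for large $s$. With $s=tn/(2A)$, the exponent is at most $-t^2n^2/(4A)+o(n^2)$.

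We can therefore let $\eta=\eta_n$ tend to zero so slowly that, for large $n$, (B.1) holds, $\varepsilon\to0$, and
$$\pi_n\big(\nu_k>\exp(n\eta)\big)\le\exp(-n^{3/2}).\tag{C.1}$$
As $H_0\in\mathcal H$, we have $\Delta(P_n)\to0$. Combining (B.6), (C.1) and Lemma 2 with $\psi=1$ yields
$$\exp\{-o(n)\}\,Z\le Z_{d+1}\le Z_d\le\exp\{o(n)\}\,Z.\tag{C.2}$$
For $x>0$, we have $Z_{d+1}\le\sigma(\bar D\le x)+\exp(-nx)Z_d$. It follows that, for every fixed $x>0$,
$$\sigma(\bar D\le x)\ge\exp\{-o(n)\}\,Z.\tag{C.3}$$

*Upper bound.* The Donsker-Varadhan formula (Dembo and Zeitouni, 1998, Lemma 6.2.13) states that $KL(H_0,H)$ is the supremum of $\int\varphi\,dH_0-\log\int\exp(\varphi)\,dH$ over continuous $\varphi$. By uniform approximation, Lipschitz functions suffice.

Let $a<\inf_{H\in F}KL(H_0,H)$. For each $H\in F$, a suitable multiple of $\exp(\varphi)$ is a positive Lipschitz function $\psi$ such that
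$$\int\psi\,dH<1,\qquad\int\log\psi\,dH_0>a.$$
The set $O_H=\{H':\int\psi\,dH'<1\}$ is an open neighborhood of $H$, and $\int\log\psi\,dP_n\ge a$ for large $n$. By Lemma 2, (C.1) and (C.2),
$$\pi_n(H_\theta\in O_H)\le\exp\{-na+o(n)\}.$$
Finitely many such sets cover the compact set $F$, which proves (3). Inequality (5) follows from (3) and (1).

*Lower bound.* Let $H\in O$ with $KL(H_0,H)<\infty$, and write its Lebesgue decomposition as $H=\xi H_0+H_s$. Then $KL(H_0,H)=-\int\log\xi\,dH_0$. For $t\in(0,1)$, choose a continuous function $\xi_t\ge t$ with $\int|\xi_t-\xi-t|\,dH_0\le t^2$. As the logarithm is $t^{-1}$-Lipschitz on $[t,\infty)$,
$$\int\log\xi_t\,dH_0\ge-KL(H_0,H)-t.$$

Let $Q_n=(\xi_tP_n+H_s)/c_n$, where $c_n$ is the normalizing constant. The sequence $c_n$ has a limit in $[1,1+2t]$, and $Q_n$ converges weakly to a measure within $4t$ of $H$ in total variation norm. Thus $\Delta(Q_n)\le\mathcal W(Q_n,H)\le5t$ for large $n$.

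Apply Lemma 3 to $Q_n$, with the weights $\xi_t(w_i)/c_n$, with $\xi^*=1+2\max\xi_t$ and with $x=t/\xi^*$. In view of (C.3),
$$\pi_n\big(\mathcal W(H_\theta,H)\le Ct\big)\ge\exp\{-nKL(H_0,H)-Ctn-o(n)\},$$
where $C$ does not depend on $t$. For small $t$, the ball on the left is contained in $O$. Letting $t\to0$ proves (4). □

*Proof of Proposition 3.* It is enough to consider large $n$. If $x$ is large and $s\le x^{a/2}$, then $s\log\nu\le\nu^a/2$ for $\nu>x$, so that
$$\int_{\nu>x}\nu^s\,dG\le C\exp(-x^a/2).\tag{C.4}$$
Take $V=\lceil n^{1/(4d+2b)}\rceil$, $M=\lfloor V^{a/2}/(d+1)\rfloor$ and $\eta=M^{-1/4}$. Then (B.1) holds and $\eta\ge n^{-1/4}$. If $c$ is small enough, we also have $\sqrt\eta\le n^{-c}$, $\ell_n\le M^{1/4}$ and $\ell_n^{d+1}\le n^{1/4}$. Hence $\varepsilon\le C\eta$.

Suppose that $\mathcal W(H_\theta,P_n)>\delta$, which forces $\delta<2$. By Kantorovich duality, there is a 1-Lipschitz $\varphi$ with $\int\varphi\,dH_\theta=0$ and $\int\varphi\,dP_n>\delta$, and necessarily $|\varphi|\le2$. Let $\psi=1+\delta\varphi/8$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\int\log\psi\,dP_n\ge\delta^2/16$. Lemma 2 with $B=2$ and (B.6) give
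$$\pi_n\big(\mathcal W(H_\theta,P_n)>\delta,\ \nu_k\le\exp(n\eta)\big)\le\exp\big[-n\delta^2/16+Cn\{\eta+\Delta(P_n)\}\big].$$
This is at most $\exp(-n\eta)\le\exp(-\sqrt n)$ when $\delta$ is a large enough multiple of $\{\eta+\Delta(P_n)\}^{1/2}$. Finally, Lemma 4 with $n'=n$ and (C.4) show that $\pi_n(\nu_k>\exp(n\eta))\le C\exp(-\sqrt n)$. □

## Appendix D. Failure of the lower bound for heavier tails

*Proof of Proposition 2.* Sufficiency follows from Proposition 1 and Theorem 1. For necessity, we show that the one-component mixture, whose mean is exactly $\gamma_0$, is exponentially favored by data tied at $\gamma_0$.

*Small balls.* We claim that there is $a\in(0,1)$ such that
$$\pi(\|\mu_m-\gamma_0\|\le r\mid k)\le Cr^a\qquad(k\ge2,\ m\le k,\ r>0).\tag{D.1}$$
Only small $r$ matter, and for $m<k$ the claim follows from (A.1).

For $m=k$, write $\gamma=\gamma_{k-2}$ and drop the index $k-1$ from $\mu,e,\bar e,T,I$, so that $\mu_k=(1-e)\gamma+eI$. If the segment $[\gamma,I]$ meets the ball in (D.1), its length is at least $1/(2d)$, and $e$ is confined to an interval of length $4dr$. Let $\chi=\min(\chi_e,1)$. By (A.2), the conditional density of $e$ is at most $C\bar e^{-C}\{e(1-e)\}^{\chi-1}$. The interval thus has conditional probability at most $C\bar e^{-C}r^\chi$. There are three cases.

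- If $\bar e\ge r^a$, this bound is at most $Cr^a$, provided that $a$ is small enough.
- If $\bar e<r^a$ and $\underline\gamma\ge1/(4d)$, then $T>r^{-a}$ and $\|\mu-\gamma\|=\|I-\gamma\|/T\le2r^a$. By (A.1), this case has probability at most $Cr^a$.
- If $\bar e<r^a$ and $\underline\gamma<1/(4d)$, reaching the ball requires $e\ge1/(4d)$. By Markov's inequality, this has conditional probability at most $4dr^a$.

This proves (D.1).

*Posterior probability of $k\ge2$.* Let all the observations equal $\gamma_0$, and put $g(\nu)=f_{\gamma_0,\nu}(\gamma_0)$. Since $(\log\Gamma)''\ge1/\nu$ on $(0,\nu]$,
$$f_{\mu,\nu}(\gamma_0)\le g(\nu)\exp\{-\nu\|\mu-\gamma_0\|^2/(2d)\}.$$
By (D.1), the expectation of the exponential factor over $\mu=\mu_m$, given $k\ge2$, is at most $C\nu^{-a/2}$. As $g(\nu)\le C\nu^{d-1}$ by Lemma 1(a), this is at most $Cg(\nu)^{-u}$, with $u=a/(2d-2)$.

By convexity, $L(\theta)\le\sum_mf_{\mu_m,\nu_m}(\gamma_0)^n$. Using (P1) and Jensen's inequality,
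$$\int_{k\ge2}L\,d\pi\le C\int g^{n-u}\,dG\le C\Big(\int g^n\,dG\Big)^{1-u/n}.$$
On the other hand, $Z\ge\pi(1)\int g^n\,dG$. Therefore
$$\pi_n(k\ge2)\le C\Big(\int g^n\,dG\Big)^{-u/n}.$$

Suppose that $\kappa(s)$ is not $o(s^2)$. As $\kappa$ is bounded below, $\limsup\kappa(s)/s^2>0$. Stirling's formula gives $g(\nu)\ge c\nu^{(d-1)/2}$ for $\nu\ge1$, and $\int_{\nu\ge1}\nu^s\,dG$ increases with $s$. Hence $\int g^n\,dG\ge\exp(cn^2)$ for infinitely many $n$, and for these $n$,
$$\pi_n(k\ge2)\le C\exp(-cn).\tag{D.2}$$

*Conclusion.* The closure of the one-component family consists of the densities $f_{\gamma_0,\nu}$, of $\delta_{\gamma_0}$ and of the uniform distribution on the vertices. Let $O$ be its complement in $\mathcal H$. For every $t\in(0,1)$, the set $O$ contains the mixture of $\delta_{\gamma_0}$ and of the uniform distribution on $S$ with weights $1-t$ and $t$. The rate function at this mixture is $-\log(1-t)$. The right-hand side of (4) is thus zero, whereas its left-hand side is negative by (D.2). □

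## Appendix E. Rank-transformed data

*Proof of Corollary 2.* Consistency of the rank-based empirical angular measure is classical for independent data (Resnick, 2007, chapter 9). We recall the argument in order to cover (7).

Let $\Lambda_N=n^{-1}\sum_{t\le N}\delta_{nY_t/N}$. For a continuous $\varphi$ with compact support in $[0,\infty]^d\setminus\{0\}$, the mean of $\int\varphi\,d\Lambda_N$ tends to $\int\varphi\,d\Lambda$ by (6). Its variance is $O(1/n)$ by (6) and (7). Thus every subsequence has a further subsequence along which $\Lambda_N\to\Lambda$ vaguely, almost surely. We argue pathwise along such a subsequence.

Almost surely, $n\hat Y_t^{(j)}/N=g_{N,j}(nY_t^{(j)}/N)$, where
$$g_{N,j}(x)=-\frac nN\Big/\log\frac{N-n\Lambda_N\{y:y^{(j)}>x\}}{N+1}.$$
Since $\Lambda\{y:y^{(j)}>x\}=1/x$, these non-decreasing functions converge pointwise to the identity on $(0,\infty)$. The convergence is then uniform for a metric of the compact space $[0,\infty]$. It follows that $n^{-1}\sum_t\delta_{n\hat Y_t/N}\to\Lambda$ vaguely.

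The set $\{\|y\|>d\}$ is a $\Lambda$-continuity set of mass one. The $n$ retained points thus differ from those with $\|n\hat Y_t/N\|>d$ by $o(n)$ points, and $P_n\to H_0$.

Each $\hat Y_t^{(j)}$ lies in $[1/\log(N+1),\,N+1]$. Hence $\max_i\log(1/\underline w_i)=O(\log N)$, and $\ell_n=O(\log n)$. Moreover, for $u\in(0,1)$,
$$\ell_n\le1+\log(1/u)+P_n(\underline w\le u)\,O(\log n),\qquad\limsup_nP_n(\underline w\le u)\le H_0(\underline w\le u).$$
If $H_0(S^\circ)=1$, letting $u\to0$ gives $\ell_n=o(\log n)$.

Under either assumption of the corollary, Theorem 1 therefore applies almost surely along the chosen subsequence. The statement follows from (5). □
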